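\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\E}{{\rm E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cs}{\mathbb{C}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\La}{\mathbf{L}}
\newcommand{\Lp}{\mathbf{L}^{\dagger}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\nv}{\mathbf{n}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cval}{\theta^{*}}
\newcommand{\xbar}{\bar{x}}

\newtheorem{thm}{Theorem}

\begin{document}
\title{Non-Linear Average Consensus under Linear Growth:\\ A Short Pathwise Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the convergence theorem of Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias for distributed averaging in which each sensor sends a strictly increasing function $h$ of its state over noisy links. The graph is connected, the noise is independent with zero mean and bounded variance, and the step sizes are square summable but not summable. If $h$ grows at most linearly, as does every bounded $h$ and every $h$ with bounded derivative, then all states converge almost surely to one explicit, unbiased estimate of the initial average. Continuity of $h$ is not needed. The original statement has no growth condition, and an example shows that it is false in that form. For an arbitrary strictly increasing $h$, the same proof shows that, almost surely, consensus is reached exactly when the states stay bounded. The only probabilistic tool is Kolmogorov's criterion for sums of independent random variables. The rest is one deterministic descent inequality.
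\end{abstract}

\section{Introduction}\label{sec:intro}
Sensors in a network with no fusion center can average their measurements by talking repeatedly to their neighbours. The links are noisy, and the amplifiers have limited peak power. To respect the power limit, Dasarathan, Tepedelenlio\u{g}lu, Banavar and Spanias \cite{DTBS} introduced the non-linear consensus (NLC) algorithm, in which a sensor with state $x$ transmits $h(x)$ for a strictly increasing function $h$. They assume a connected graph, independent zero-mean noise of bounded variance, and step sizes that are square summable but not summable. Their main result \cite[Theorem 2]{DTBS} is that the states approach agreement almost surely (a.s.). From it they deduce that the states have a common finite limit, which is an unbiased estimate of the initial average \cite[Theorems 3 and 4]{DTBS}.

In this paper we prove the main result and the existence of the limit together, in about one page. The proof rests on two observations. First, the only possible limit $\cval$ can be written down in advance, and subtracting the tail of the noise series turns each sample path into a deterministic problem centred at $\cval$. Second, if the error is measured with the pseudoinverse of the graph Laplacian, then the graph cancels from the descent term, which becomes
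\[
\sum_{i}(x_i-\cval)\,\bigl(h(x_i)-h(\cval)\bigr).
\]
Every summand is non-negative, and a single node at distance $\varepsilon$ or more from $\cval$ bounds the sum away from zero, wherever the other nodes are. No Markov property, conditional expectation, supermartingale theorem or compactness argument is needed.

One correction to the statement is unavoidable. As printed, \cite[Theorem 2]{DTBS} allows every strictly increasing $h$, and it is false for $h(x)=x^3$. We prove it for every strictly increasing $h$ of at most linear growth. This class contains the bounded functions that motivate \cite{DTBS}, those that satisfy its standing assumption of a bounded derivative, and all those for which the estimates in its proof hold uniformly. For any other strictly increasing $h$, we prove that consensus is reached a.s.\ on the event that the states stay bounded, and a.s.\ fails off that event. Thus the proof covers every case in which the printed conclusion is true. The asymptotic normality result \cite[Theorem 5]{DTBS} is a separate statement and is not treated here.

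Section \ref{sec:graph} collects the facts we need about the Laplacian, and Section \ref{sec:model} gives the model and the earlier work. The proof is in Section \ref{sec:main}. Section \ref{sec:example} contains the counterexample, and Section \ref{sec:conclusions} concludes.

\subsection*{Notations and Conventions}
Boldface letters stand for vectors and matrices. We write $\|\cdot\|$ for the Euclidean norm, $\one$ for the all-ones vector in $\R^N$, and $\E[\cdot]$ for expectation. For $\x\in\R^N$, the vector $\hv(\x)$ has entries $h(x_i)$. Results of \cite{DTBS} are numbered as in its arXiv version.

\section{Review of Network Graph Theory}\label{sec:graph}
The network is an undirected graph on the nodes $1,\ldots,N$, where $N\ge2$, and $\mathbb{N}_i$ is the set of neighbours of node $i$. The Laplacian $\La$ is given by $(\La\x)_i=\sum_{j\in\mathbb{N}_i}(x_i-x_j)$. It is symmetric, and $\La\one=\mathbf{0}$. For a connected graph its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\cdots\le\lambda_N$, and its null space is the consensus subspace $\Cs=\{a\one : a\in\R\}$.

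Let $\vv_1,\ldots,\vv_N$ be corresponding orthonormal eigenvectors. The pseudoinverse of $\La$ is $\Lp=\sum_{k\ge2}\lambda_k^{-1}\vv_k\vv_k\T$. Directly from this formula, $\La\Lp\La=\La$, and
\begin{equation}\label{eq:pinv}
\La\Lp\y=\y,\qquad \frac{\|\y\|^2}{\lambda_N}\le \y\T\Lp\y\le\frac{\|\y\|^2}{\lambda_2}
\qquad\text{whenever }\one\T\y=0 .
\end{equation}

\section{System Model and Previous Work}\label{sec:model}
\subsection{System Model}
Node $i$ holds a real state $x_i(t)$ at time $t=0,1,2,\ldots$, and $\X(t)$ is the vector of these states. The initial measurements $\X(0)\in\R^N$ are regarded as fixed, and the nodes wish to estimate $\xbar=\one\T\X(0)/N$. At time $t$, node $i$ receives $h(x_j(t))$ from each neighbour $j$, corrupted by an additive error $n_{ij}(t)$.

\subsection{Previous Work}
Almost sure consensus over noisy links with linear $h$ was established by Huang and Manton \cite{HM} and by Kar and Moura \cite{KM}; see also \cite{FCW}. Liu and Chen \cite{LC} studied strictly increasing $h$ in continuous time without noise. The proof in \cite{DTBS}, like those in \cite{KM} and in the sequel \cite{DTBS2}, takes the squared distance to $\Cs$ as a potential and checks the hypotheses of a theorem on Markov processes from \cite{NH}. A separate martingale argument then handles the average of the states.

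The shortest form of that route known to us replaces the Markov theorem by the almost supermartingale theorem of Robbins and Siegmund \cite{RS}, as is customary in stochastic approximation \cite{Vid}. It still needs four ingredients:
\begin{enumerate}
\item the almost supermartingale theorem itself;
\item the expansion of the descent term $\x\T\La\hv(\x)$ as a sum over the edges;
\item a compactness argument, because for bounded $h$ this sum can be arbitrarily small at a fixed distance from $\Cs$;
\item a convergence theorem for the weighted noise series, to handle the average.
\end{enumerate}
The proof below keeps only the fourth, and does not replace the other three by any cited result. The fourth cannot be avoided, because the average of the states is itself a partial sum of such a series.

The devices we use have precedents. Proving that the noise series converges and then arguing along a single path goes back to Blum \cite{Blum}, who also assumed linear growth, and is standard in stochastic approximation \cite{KC}. The two-case argument that ends our proof is the one behind Dvoretzky's theorem \cite{Dvo}, in the form given by Derman and Sacks \cite{DS}. The quadratic form of $\Lp$ is a discrete $H^{-1}$ norm, which Brezis \cite{Bre} used for non-linear diffusion and Erbar and Maas \cite{EM} used for porous medium equations on finite graphs. Our contribution is to combine these devices, centred at the random limit $\cval$, for the NLC algorithm.

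\section{Consensus with Non-Linear Transmissions and Communication Noise}\label{sec:main}
\subsection{The NLC Algorithm with Communication Noise}
The algorithm of \cite{DTBS} is
\[
x_i(t+1)=x_i(t)-\alpha(t)\sum_{j\in\mathbb{N}_i}\bigl[h(x_i(t))-h(x_j(t))+n_{ij}(t)\bigr].
\]
Let $\nv(t)$ be the vector with entries $n_i(t)=\sum_{j\in\mathbb{N}_i}n_{ij}(t)$. In vector form,
\begin{equation}\label{eq:nlc}
\X(t+1)=\X(t)-\alpha(t)\bigl[\La\hv(\X(t))+\nv(t)\bigr].
\end{equation}

\noindent\textbf{Assumptions}\\
\textbf{(A1) Graph:} The graph is connected.\\
\textbf{(A2$'$) Linear Growth:} There is a constant $K$ with $|h(x)|\le K(1+|x|)$ for all $x\in\R$.\\
\textbf{(A3) Noise:} The variables $n_{ij}(t)$ are mutually independent, with zero mean and uniformly bounded variance. In particular, $\mu:=\sup_t\E\|\nv(t)\|^2$ is finite.\\
\textbf{(A4) Step Sizes:} $\alpha(t)>0$, $\sum_t\alpha(t)=\infty$ and $\sum_t\alpha^2(t)<\infty$.

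Assumptions (A1), (A3) and (A4) are those of \cite{DTBS}. Assumption (A2$'$) is weaker than (A2) of \cite{DTBS}, which asks that $0<h'(x)\le c$ for a constant $c$.

\subsection{A Result on the Convergence of Random Series}
The one result we quote is Kolmogorov's criterion; see \cite[Section 12.2]{Wil}.

\begin{thm}\label{thm:kol}
If $z(0),z(1),\ldots$ are independent real random variables with zero mean and $\sum_t\E[z^2(t)]<\infty$, then $\sum_t z(t)$ converges a.s.\ and in mean square.
\end{thm}

Under (A3) and (A4), Theorem \ref{thm:kol} applies to each entry of $\sum_t\alpha(t)\nv(t)$. So this series converges a.s., and we may define the finite random variable
\begin{equation}\label{eq:theta}
\cval=\xbar-\frac1N\sum_{t\ge0}\alpha(t)\,\one\T\nv(t).
\end{equation}

\subsection{Convergence of the NLC Algorithm}
\begin{thm}\label{thm:main}
Assume (A1), (A3) and (A4), let $h:\R\to\R$ be strictly increasing, and let $\X(t)$ follow \eqref{eq:nlc} from any $\X(0)\in\R^N$.
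\begin{enumerate}
\item[(a)] If (A2$'$) holds, then $\X(t)\to\cval\one$ a.s. In particular, the distance from $\X(t)$ to $\Cs$ tends to zero a.s.
\item[(b)] Without (A2$'$), $\X(t)\to\cval\one$ a.s.\ on the event $\{\sup_t\|\X(t)\|<\infty\}$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Fix an outcome for which $\sum_t\alpha(t)\nv(t)$ converges and, in case (b), $\X(t)$ is bounded. From here on nothing is random, and constants may depend on the outcome.

Since $\La\one=\mathbf{0}$, the recursion \eqref{eq:nlc} is unchanged if we replace $\X(t)$ by $\X(t)-\cval\one$ and $h(x)$ by $h(x+\cval)-h(\cval)$. We may therefore assume that $\cval=0$ and $h(0)=0$, so that $xh(x)\ge0$. There is then a constant $K$ such that
\begin{equation}\label{eq:growth}
|h(x_i(t))|\le K\bigl(1+|x_i(t)|\bigr)\qquad\text{for all } i \text{ and } t.
\end{equation}
In case (a) this holds because shifts preserve linear growth. In case (b) it holds because a monotone function is bounded on bounded sets.

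\emph{Step 1: Removing the noise.} Put
\[
\rv(t)=\sum_{s\ge t}\alpha(s)\nv(s),\qquad \Y(t)=\X(t)-\rv(t),\qquad \uv(t)=\hv(\X(t)).
\]
Then $\rv(t)\to\mathbf{0}$, and \eqref{eq:nlc} becomes
\begin{equation}\label{eq:Y}
\Y(t+1)=\Y(t)-\alpha(t)\La\uv(t).
\end{equation}
Hence $\one\T\Y(t)=\one\T\Y(0)=N\cval=0$, and \eqref{eq:pinv} applies to $\Y(t)$. It thus suffices to show that $V(t):=\Y(t)\T\Lp\Y(t)$ tends to zero.

\emph{Step 2: The descent inequality.} Let $\varphi(t)=\uv(t)\T\X(t)=\sum_i x_i(t)h(x_i(t))\ge0$. We drop the argument $t$ where no confusion can arise. By \eqref{eq:Y} and \eqref{eq:pinv},
\begin{equation}\label{eq:exact}
V(t+1)-V(t)=-2\alpha\,\uv\T\Y+\alpha^2\,\uv\T\La\uv
=-2\alpha\varphi+\alpha\bigl[\,2\uv\T\rv+\alpha\,\uv\T\La\uv\,\bigr].
\end{equation}
By \eqref{eq:growth}, $|h(x_i)|\le2K$ if $|x_i|\le1$, and $|h(x_i)|\le2K|x_i|$ otherwise. In both cases $h(x_i)^2\le4K^2+2Kx_ih(x_i)$. Summing over $i$ gives $1+\|\uv\|^2\le C(1+\varphi)$ for a constant $C$. The bracket in \eqref{eq:exact} is therefore at most
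\[
\bigl(\|\rv\|+\lambda_N\alpha\bigr)\bigl(1+\|\uv\|^2\bigr)\le\eta\,(1+\varphi),
\qquad\text{where }\ \eta(t):=C\bigl(\|\rv(t)\|+\lambda_N\alpha(t)\bigr)\to0 .
\]
So whenever $\eta(t)\le1$,
\begin{equation}\label{eq:descent}
V(t+1)\le V(t)-\alpha(t)\bigl[\varphi(t)-\eta(t)\bigr].
\end{equation}

\emph{Step 3: Conclusion.} Fix $\varepsilon>0$, and let $\delta=\frac{\varepsilon}{2}\min\{h(\varepsilon),-h(-\varepsilon)\}>0$. Choose $T$ so that $\eta(t)\le\min\{1,\delta\}$, $\|\rv(t)\|\le\varepsilon$ and $\alpha(t)\le\varepsilon^2$ for all $t\ge T$. At each time $t\ge T$, one of two cases occurs.
\begin{enumerate}
\item[(i)] Some $|x_i(t)|\ge\varepsilon$. Then $\varphi(t)\ge2\delta$, and \eqref{eq:descent} gives $V(t+1)\le V(t)-\delta\alpha(t)$.
\item[(ii)] All $|x_i(t)|<\varepsilon$. Then $\|\Y(t)\|\le(\sqrt N+1)\varepsilon$, and \eqref{eq:descent} and \eqref{eq:pinv} give $V(t+1)\le V(t)+\varepsilon^2\le B\varepsilon^2$, where $B=1+(\sqrt N+1)^2/\lambda_2$.
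\end{enumerate}
Since $V\ge0$ and $\sum_t\alpha(t)=\infty$, case (ii) occurs at some time $t_0\ge T$. Then $V(t_0+1)\le B\varepsilon^2$, and both cases preserve this bound. Thus $\limsup_t V(t)\le B\varepsilon^2$ for every $\varepsilon>0$, so $V(t)\to0$.
\end{IEEEproof}

Part (a) gives Theorems 2 and 3 of \cite{DTBS} under (A2$'$). Part (b) has an immediate converse. Multiplying \eqref{eq:nlc} by $\one\T/N$ shows that the average of the states converges a.s.\ to $\cval$, whatever $h$ is. So if $\X(t)$ approaches $\Cs$, it is bounded. For every strictly increasing $h$, therefore, the three events ``$\X(t)$ approaches $\Cs$'', ``$\X(t)\to\cval\one$'' and ``$\X(t)$ is bounded'' coincide up to null sets.

Independence of the noise and square summability of the steps were used only to obtain $\alpha(t)\to0$ and the convergence of $\sum_t\alpha(t)\nv(t)$. Theorem \ref{thm:main} thus holds for any noise, dependent or not, and any positive steps with $\alpha(t)\to0$ and $\sum_t\alpha(t)=\infty$, provided that this series converges a.s.

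\subsection{Mean Square Error of the NLC Algorithm}
The explicit limit also yields \cite[Theorem 4]{DTBS}.

\begin{thm}\label{thm:mse}
Under (A3) and (A4), the random variable $\cval$ in \eqref{eq:theta} satisfies $\E[\cval]=\xbar$ and
\[
\E\bigl[(\cval-\xbar)^2\bigr]=\frac1{N^2}\sum_{t\ge0}\alpha^2(t)\,\E\|\nv(t)\|^2\le\frac{\mu}{N^2}\sum_{t\ge0}\alpha^2(t).
\]
\end{thm}

\begin{IEEEproof}
The series in \eqref{eq:theta} converges in mean square by Theorem \ref{thm:kol}. The variables $\alpha(t)n_i(t)$ that make it up are independent with zero mean. So the sum has zero mean, and the variances add.
\end{IEEEproof}

\section{A Counterexample without Linear Growth}\label{sec:example}
We show that (A2$'$) cannot simply be deleted from Theorem \ref{thm:main}(a). The mechanism is the familiar overshoot of an explicit iteration with a superlinear drift.

Take two nodes joined by an edge, $h(x)=x^3$, $\alpha(t)=1/(t+1)$ and $\X(0)=[2\;\;{-2}]\T$. Let the noise be any sequence satisfying (A3) with $|n_{ij}(t)|\le1$, for instance independent random signs. All the hypotheses of \cite[Theorem 2]{DTBS} hold. Put
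\[
D=x_1-x_2,\qquad q=x_1^2+x_1x_2+x_2^2=\tfrac14D^2+\tfrac34(x_1+x_2)^2 .
\]
Since $x_1^3-x_2^3=qD$, the recursion \eqref{eq:nlc} gives
\[
D(t+1)=\bigl[1-2\alpha(t)q(t)\bigr]D(t)-\alpha(t)\bigl[n_1(t)-n_2(t)\bigr].
\]
Suppose that $|D(t)|\ge2^{t+2}$, as is true at $t=0$. Then $2\alpha(t)q(t)\ge4^{t+2}/(2t+2)\ge8$, and so
\[
|D(t+1)|\ge7|D(t)|-2\ge2|D(t)|\ge 2^{t+3}.
\]
By induction, the distance $|D(t)|/\sqrt2$ from $\X(t)$ to $\Cs$ tends to infinity on every sample path.

The proof in \cite{DTBS} breaks at its constant $m$. That constant is built from the ratio $\beta=\|\mathbf{P}\hv(\x)\|^2/\|\mathbf{P}\x\|^2$, where $\mathbf{P}$ is the orthogonal projection onto $\Cs^{\perp}$, and this ratio depends on $\x$. For $\x=[a\;\,b\;\cdots\;b]\T$ with $a\ne b$ it equals $\bigl((h(a)-h(b))/(a-b)\bigr)^2$. It is therefore bounded only if $h$ is Lipschitz, in which case (A2$'$) holds. Theorem \ref{thm:main}(a) also covers functions that are not Lipschitz, such as $x^{1/3}$ and the bounded, discontinuous function $\tanh x+\operatorname{sgn}x$.

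\section{Conclusions}\label{sec:conclusions}
Under (A1), (A3) and (A4), the NLC algorithm with a strictly increasing transmit function of at most linear growth converges a.s.\ to the unbiased estimate \eqref{eq:theta} of the initial average. Without the growth condition it may diverge, and almost surely it converges exactly when it stays bounded. Both convergence statements follow from Kolmogorov's criterion and the single inequality \eqref{eq:descent}.

\end{document}
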